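# Optimal community recovery in temporal networks with unknown Markov dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov block model, each pair among $N$ nodes generates a sample path on a finite state space $\Omega$, following one Markov chain within communities and another between them. When the chains are known, the optimal misclassification rate for $K$ communities is $\exp(-(1+o(1))NI/K)$, where $I$ is the Rényi divergence between the two path laws. We show that a polynomial-time algorithm attains this rate from the data and $K$ alone whenever $Nh\gg|\Omega|$, where $h$ is the squared Hellinger distance between the path laws. Nothing is assumed about mixing, stationarity, irreducibility, sparsity, likelihood ratios or path length. For bounded state spaces, the condition is necessary even with known parameters. For growing state spaces, it cannot be weakened to $Nh\ge|\Omega|^{1-\epsilon}$ in polynomial time unless the noisy 3-XOR conjecture fails. The main tool is an empirical transition matrix in which the contribution of each path to each row is capped.

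## 1 Introduction

Stochastic block models are the standard setting for studying community recovery. For a single binary graph, Zhang and Zhou (2016) identified the optimal error exponent, and Gao et al. (2017) attained it in polynomial time without knowing the parameters. Adaptive optimal algorithms also exist for edge labels with bounded probability ratios (Yun and Proutière, 2016) and for real weights with regular densities (Xu et al., 2020).

In a temporal network, each node pair carries a whole time series. Avrachenkov et al. (2020) determined the recovery thresholds for general interaction laws, including Markov chains. Their optimal estimators are given these laws, and their algorithm for unknown dynamics is assessed numerically. Spectral methods are consistent under conditions on the transition probabilities (Jiang et al., 2023; Wang et al., 2026), but are not known to reach the optimal exponent.

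The natural approach to unknown dynamics is to cluster roughly, estimate the two transition matrices, and refine by likelihood. The second stage then receives some paths from the wrong chain. This problem motivated Leskelä and Dreveton (2026) to bound the error of the empirical transition matrix of a contaminated ensemble. Their bounds depend on spectral gaps and minimum stationary probabilities, and do not by themselves control the clustering error. The first stage is also an obstacle, because we do not know which feature of a path reveals the communities.

We solve the recovery problem for arbitrary pairs of finite Markov chains. A single polynomial-time algorithm attains the known-parameter exponent once $Nh/|\Omega|$ is large. To our knowledge, this is new already for two states. The condition has no logarithmic factors, and a reduction from noisy 3-XOR indicates that its dependence on $|\Omega|$ is optimal.

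The proof rests on one observation, used twice. If the two chains visit some state very differently, then the visit counts of that state reveal the communities. In the first stage, this leaves only the case of comparable visit counts, where capped transition counts yield nearly uncorrelated features that retain the Hellinger distance. In the second stage, it shows that the states most exposed to contamination also provide the means to remove it.

Several ingredients are borrowed. Comparing nodes through common neighbours follows Lei and Lin (2023), and the associated computational barrier for multilayer graphs was found by Lei et al. (2024). We use Grothendieck's inequality as in Guédon and Vershynin (2016), and select among clusterings by stability in the spirit of Ben-Hur et al. (2002). Our score combines sequential testing (Wald, 1945) with clipping (Huber, 1965).

Section 2 defines the model and Section 3 states the results. Section 4 describes the algorithm, and Section 5 discusses open questions. The proofs are in Appendix A.

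## 2 Model description

Fix an integer $K\ge2$, and let $\Omega$ be a set of size $n$. The nodes $1,\dots,N$ have independent labels $\sigma_u$, uniform on $\{1,\dots,K\}$. For each unordered pair we observe a path $X_{uv}\in\Omega^{T+1}$. Given $\sigma$, the paths are independent, and $X_{uv}$ has law $f$ if $\sigma_u=\sigma_v$ and law $g$ otherwise, where
$$
f(x)=\mu_{x_0}\prod_{t=1}^T P_{x_{t-1}x_t},\qquad g(x)=\nu_{x_0}\prod_{t=1}^T Q_{x_{t-1}x_t}.
$$
The initial distributions $\mu,\nu$ and the stochastic matrices $P,Q$ are arbitrary and unknown.

The signal is measured by the squared Hellinger distance and the Rényi divergence of order $1/2$,
$$
h=H^2(f,g)=1-\sum_x\sqrt{f(x)g(x)},\qquad I=-2\log(1-h).
$$
Thus $h$ is of order $\min\{I,1\}$. The loss $\ell(\hat\sigma,\sigma)$ is the fraction of misclassified nodes, minimised over permutations of the labels.

## 3 Main results

Section 3.1 gives the error bound. Section 3.2 addresses the optimality of its exponent and of its hypothesis. Section 3.3 draws asymptotic consequences.

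### 3.1 Nonasymptotic error bound

**Theorem 3.1.** *There is a randomised algorithm with input $(X,K)$ and running time polynomial in $N,T,n$, and a constant $C$ depending only on $K$, with the following property. In every Markov block model for which*
$$
\delta=C\Big(\frac{n}{Nh}\Big)^{1/60}<1,
$$
*the output satisfies*
$$
\ell(\hat\sigma,\sigma)\le\exp\Big(-(1-\delta)\frac{NI}{K}\Big)
$$
*with probability at least $1-\delta$.*

We have not optimised $C$ or the power $1/60$.

**Example 3.2 (Persistent links).** Let $\Omega=\{0,1\}$ and $T\ge1$, and let each link be present initially with probability $p$. Links within communities never change, and the others are resampled at each step. Every snapshot is then an Erdős–Rényi graph. The matrix $P$ is reducible and $g/f$ is unbounded. Theorem 3.1 nevertheless applies, with $I\sim(T+2)p$ when $pT\to0$.

**Example 3.3 (Arbitrary edge labels).** Every distribution on $L$ labels can be written as a Markov path law with $T=1$ and $n=\lceil\sqrt L\rceil$. The optimal exponent is therefore attainable for any two unknown label distributions with $Nh\gg\sqrt L$.

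### 3.2 Optimality

The exponent cannot be improved by knowing the parameters. For the expected loss, this is due to Zhang and Zhou (2016) and Avrachenkov et al. (2020). We include a version in probability, to match Theorem 3.1.

**Proposition 3.4.** *Fix $\epsilon>0$. If $NI\to\infty$ and $(1+\epsilon)NI/K\le\log N$, then every estimator, even one that knows $f$ and $g$, satisfies*
$$
\mathbb P\big(\ell(\hat\sigma,\sigma)\le e^{-(1+\epsilon)NI/K}\big)\to0 .
$$

In the *noisy 3-XOR problem* there are $v$ hidden uniform signs. Each clause consists of a uniformly random triple of distinct variables and the product of their signs, flipped with probability $1/4$. The task is to distinguish such clauses from clauses with purely random signs. It is widely conjectured that, for every $\epsilon>0$, no polynomial-time test has constant advantage given $v^{3/2-\epsilon}$ clauses; see Feige (2002), Alekhnovich (2003), and Barak and Moitra (2016).

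**Theorem 3.5.** *Fix $0<\epsilon<1$, $T\ge1$ and $K=2$. Suppose that a polynomial-time algorithm achieves $\ell\le1/4$ with probability at least $2/3$ in every model with $Nh\ge n^{1-\epsilon}$ and $n$ sufficiently large. Then noisy 3-XOR with $v^{3/2-\epsilon/4}$ clauses has a polynomial-time test with advantage $2/3-o(1)$.*

### 3.3 Recovery in large-scale regimes

Now let $T$, $\Omega$ and both chains depend on $N$ in any way. Theorem 3.1 and Proposition 3.4 give the following.

**Corollary 3.6.** *Assume $Nh/n\to\infty$. With probability tending to one, the algorithm*

- *recovers the communities exactly if $\liminf NI/(K\log N)>1$;*
- *has loss $\exp(-(1+o(1))NI/K)$ if $\limsup NI/(K\log N)<1$, in which case no estimator has a better exponent.*

For bounded $n$ the assumption reads $NI\to\infty$, which is necessary for consistency even with known parameters (Avrachenkov et al., 2020).

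## 4 Algorithm

**Capped counts.** Put an auxiliary state $\partial$ in front of every path, with rows $P_\partial=\mu$ and $Q_\partial=\nu$. Row indices $i$ range over $\Omega\cup\{\partial\}$. Let $D_i(x)$ be the number of transitions out of $i$ in the path $x$. We call the sets $\{D_i\ge s\}$ *tail events*.

Given integer *caps* $t_i\ge0$, let $B_i=\min\{D_i,t_i\}$. Let $A_{ij}$ count how many of the first $B_i$ transitions out of $i$ lead to $j$. For a set of node pairs, called a *batch*, write $\hat A_{ij}$ and $\hat B_i$ for the sums of these counts. The *capped transition matrix* has entries $\hat A_{ij}/\hat B_i$, with a uniform row if $\hat B_i=0$. Without caps, this is the estimator of Leskelä and Dreveton (2026).

**One run.** A run has a parameter $\omega$, which determines
$$
m=\lfloor N/\omega\rfloor,\qquad q=\omega/m,\qquad a=\omega^{1/20},\qquad M=\lfloor m^2/(16K^2)\rfloor .
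$$
It uses four fixed disjoint groups $U,V,W,W'$ of $m$ nodes. The remaining nodes form the set $O$.

A labelling of a group is *even* if every label is used at least $m/(2K)$ times. An evenly labelled group contains four disjoint *double batches*. Each consists of $M$ pairs with equal labels and $M$ pairs with different labels, and we write $\hat f$ and $\hat g$ for the empirical path distributions of these two halves. Before any vote, the voting classes are trimmed to the size of the smallest. A run is abandoned if one of its steps cannot be carried out.

*Step 1 (features).* Let $t_i$ be the largest $s$ such that at least a fraction $q$ of the pairs inside $W$ have $D_i\ge s$. From the pairs inside $W'$, compute the counts $\hat A$ and the capped transition matrix $\hat p$. The candidate features are the scalars $B_i$, $i\in\Omega$, and the vector with coordinates
$$
\frac{A_{ij}-\hat p_{ij}B_i}{\sqrt{\hat A_{ij}+1}}. \tag{4.1}
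$$

*Step 2 (initial clustering).* For each feature $Z$ and each $u\in U\cup V$, put $Z_u=(Z(X_{uw}))_{w\in W}$. Form the matrix
$$
\Gamma_{uv}=\langle Z_u-\bar Z_U,\,Z_v-\bar Z_V\rangle,\qquad u\in U,\ v\in V,
$$
where bars denote group averages. Maximise $\sum\Gamma_{uv}Y_{uv}$ over nonnegative matrices of the form $Y_{uv}=\langle x_u,y_v\rangle$ with unit vectors $x_u,y_v$. This semidefinite program is solved to additive accuracy $\max|\Gamma_{uv}|$. Choose the $K$ rows of the solution that minimise the total $\ell_1$ distance from each row to its nearest chosen row, and label $U$ accordingly.

Repeat with $W'$ in place of $W$, presenting $U$ in an independent random order each time. Among the features whose first labelling is even, select one whose two labellings are closest in $\ell$. Keep its first labelling.

*Step 3 (relabelling).* Take a double batch in $U$. Call a tail event $E$ *lopsided* if the larger of $\hat f(E),\hat g(E)$ is at least $q$ and at least three times the smaller. If there is no such event, the *reference group* is $U$.

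Otherwise let $E^*$ be a lopsided event maximising $\max\{\hat f(E),\hat g(E)\}$. Give each $v\in V$ the label of the class of $U$ with the most nodes $u$ satisfying $X_{uv}\in E^*$, or the fewest if $\hat f(E^*)<\hat g(E^*)$. The reference group is then $V$.

*Step 4 (estimation).* From an unused double batch in the reference group, define new caps
$$
t_i=\max\{s\ge0:\ \hat f(D_i\ge s)\ge q\ \text{ and }\ \hat g(D_i\ge s)\ge q\}.
$$
State $i$ has *type $f$* if $\hat f(D_i>t_i)<q$, and *type $g$* otherwise. From the halves of another double batch, compute capped transition matrices $\hat P,\hat Q$. Let $F,G$ be the corresponding path laws.

*Step 5 (score).* Read a path $x$ until its current prefix $z$ meets one of the following conditions.

- The path is not finished, and the next transition would exceed the cap of the current state. Set $r(x)=1/a$ if this state has type $f$, and $r(x)=a$ otherwise.
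- The path is finished, or $F(z)/G(z)\notin(a^{-2},a^2)$. Let $r(x)$ be $\sqrt{F(z)/G(z)}$ clipped to $[1/a,a]$.

The first condition has priority, and $0/0$ is read as $\infty$. On a further double batch, compute
$$
\hat h=1-\tfrac12\big(\mathbb E_{\hat f}\,r^{-1}+\mathbb E_{\hat g}\,r\big).
$$

*Step 6 (votes).* Give each $v\in O$ the label of the class of the reference group that maximises $\sum_u\log r(X_{uv})$. Then relabel all $v\in O$ simultaneously by the same rule, using the classes just obtained in $O\setminus\{v\}$.

**Choice of $\omega$.** For each power of two $\omega\ge16$ with $m\ge\omega^2n$, perform two runs with eight disjoint groups. Their sets $O$ together cover all nodes. Merge the two labellings after permuting labels to maximise their agreement. Accept $\omega$ if both runs finish and the first has $m\hat h\ge2\omega^2n$. Output the labelling for the largest accepted $\omega$, or an arbitrary labelling if there is none.

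For fixed $K$, all steps take polynomial time.

## 5 Conclusions

On a bounded state space, not knowing the Markov dynamics has no effect on the error exponent or the exact recovery threshold. On a growing state space, the same holds once $Nh\gg|\Omega|$. The evidence that efficient algorithms need a condition of this order is conditional on the 3-XOR conjecture.

The algorithm was designed for analysis, and its constants are too large for practical use. It would be useful to know whether the sample splitting can be removed. Other open directions are an unknown or growing number of communities, dynamics that depend on the pair of communities, and the exact threshold for large state spaces when computation is unlimited.

## Appendix A. Proofs

Section A.1 fixes conventions, and Section A.2 collects facts about capped counts and stopped paths. Section A.3 analyses Steps 1–2, and Section A.4 analyses Steps 3–5. Section A.5 proves the main results.

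### A.1 Notation

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$. We write $h_i=H^2(P_i,Q_i)$ and use the standard bounds
$$
2h_i\le\sum_j\frac{(P_{ij}-Q_{ij})^2}{P_{ij}+Q_{ij}}\le4h_i .
$$
Entries with $P_{ij}=Q_{ij}=0$ are omitted from such sums. For given caps, put
$$
b_i^f=\mathbb E_fB_i=\sum_{s=1}^{t_i}f(D_i\ge s),
$$
and define $b_i^g$ likewise.

Call $\omega$ *admissible* if $mh\ge\omega^2n$. In Sections A.2–A.4 we study one run with an admissible $\omega$ larger than a sufficiently large constant. Then
$$
m\ge\omega^2n,\qquad nq\le h/\omega,\qquad n^2/m^2\le h/\omega^4. \tag{A.1}
$$
An event is *likely* if it has probability at least $1-C\omega^{-1/4}$.

By Hoeffding's inequality, it is likely that every community takes a share $1/K+O(m^{-1/3})$ of each of $U,V,W,W',O$. We condition on such a $\sigma$. Different stages of a run read disjoint sets of pairs. At each stage we may therefore condition on all earlier data and assume the conclusions already shown to be likely.

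### A.2 Capped counts and stopped paths

**Lemma A.1.** *Under $f$, the variables $A_{ij}-P_{ij}B_i$ have mean zero, and their covariance matrix is at most $\operatorname{diag}(b_i^fP_{ij})$ in the positive semidefinite order. The analogous statement holds under $g$.*

*Proof.* For real coefficients $y_{ij}$, the sum $\sum y_{ij}(A_{ij}-P_{ij}B_i)$ is a sum of martingale differences over time. This is because whether a transition is counted is known before it occurs. A counted transition out of $i$ has conditional variance at most $\sum_jy_{ij}^2P_{ij}$. ∎

A *stopping rule* $\tau$ reads a path up to some prefix, called a *leaf*. Prefixes at which it continues are *interior*. Let $f(z)$ be the probability of a prefix $z$, let $f_\tau$ be the law of the leaf, and put $h_z=h_i$ when $z$ ends in $i$. Part (iii) below is a capped form of the Hellinger chain rule of Jayram (2009).

**Lemma A.2.** *The following hold for any two Markov path laws $f,g$.*

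*(i) $H^2(f_\tau,g_\tau)=\sum_{z\text{ interior}}\sqrt{f(z)g(z)}\,h_z\le h$.*

*(ii) If $\rho$ stops no later than $\tau$, then $H^2(f_\tau,g_\tau)\le H^2(f_\rho,g_\rho)+\sum_z\sqrt{f(z)g(z)}$, where the sum is over the leaves of $\rho$ that are interior for $\tau$.*

*(iii) For any caps, $h\le10\sum_ib_i^fh_i+\frac12\sum_i(f+g)(D_i>t_i)$.*

*Proof.* Replacing a leaf $z$ by its one-step extensions lowers the sum of $\sqrt{fg}$ over the leaves by $\sqrt{f(z)g(z)}\,h_z$. This gives (i). Discarding all extensions of the leaves in question gives (ii).

For (iii), let $\rho$ stop when $g(z)>4f(z)$, when the next transition would exceed a cap, or when the path ends. By (i), $H^2(f_\rho,g_\rho)\le2\sum_ib_i^fh_i$. At leaves of the first kind, $\sqrt{fg}\le2(\sqrt f-\sqrt g)^2$, and these terms sum to at most $4H^2(f_\rho,g_\rho)$. At leaves of the second kind, use $\sqrt{fg}\le(f+g)/2$. Now apply (ii) with the rule that reads the whole path. ∎

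**Lemma A.3.** *Consider a batch of at least $cm^2$ independent paths, with average law $\varphi$ and empirical distribution $\hat\varphi$. It is likely that every tail event $E$ satisfies*
$$
|\hat\varphi(E)-\varphi(E)|\le m^{-1/4}\big(\varphi(E)+1/m\big).
$$

*Proof.* For a single event, Bernstein's inequality gives one third of this bound with failure probability at most $2e^{-c\sqrt m}$. The tail events of a given state are nested. Hence $O(m^2)$ of them suffice to sandwich each of the others between two whose $\varphi$-probabilities differ by at most $m^{-2}$. Take a union bound over these $O(m^3)$ events. ∎

### A.3 Initial clustering

For a feature $Z$, define
$$
\Delta=\mathbb E_fZ-\mathbb E_gZ,\qquad\Sigma=\operatorname{Cov}_fZ+\operatorname{Cov}_gZ,\qquad\operatorname{snr}(Z)=\frac{m\|\Delta\|^2}{\|\Sigma\|_{\rm F}},
$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. We set $\operatorname{snr}(Z)=0$ if $\Delta=0$.

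**Proposition A.4.** *It is likely that some feature of Step 1 has $\operatorname{snr}\gtrsim\omega$.*

*Proof.* Inside $W$ and inside $W'$, the laws $f$ and $g$ each govern at least a fraction $1/(2K)$ of the pairs. Put $b_i=b_i^f+b_i^g$. Lemma A.3 gives $(f+g)(D_i>t_i)\lesssim q$ and $b_i\ge qt_i/2$. With Lemma A.2(iii) and (A.1), it follows that
$$
h\lesssim\sum_ib_ih_i,\qquad\mathbb E_fB_i^2+\mathbb E_gB_i^2\le t_ib_i\le2b_i^2/q. \tag{A.2}
$$
Rows with $t_i=0$ contribute nothing and are omitted from now on.

If $|b_i^f-b_i^g|\ge b_i/3$ for some $i$, then $\operatorname{snr}(B_i)\ge mq/18=\omega/18$. We may thus assume that $b_i^f,b_i^g\ge b_i/3$ for all $i$, and show that (4.1) works.

(i) *The normalisation.* Let $M_0=\binom m2$ and $\alpha_{ij}=b_i(P_{ij}+Q_{ij})$, so that $\mathbb E\hat A_{ij}\asymp M_0\alpha_{ij}$. Let $\theta_i$ be the share of $\hat B_i$ that comes from paths of law $f$. By Lemma A.1,
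$$
\hat A_{ij}=\hat B_i\big(\theta_iP_{ij}+(1-\theta_i)Q_{ij}\big)+\xi_{ij},\qquad\mathbb E\xi_{ij}^2\le M_0\alpha_{ij}. \tag{A.3}
$$
Lemma A.1 and (A.2) also give $\mathbb EA_{ij}^2\le2\alpha_{ij}+4\alpha_{ij}^2/q$ under either law.

A sum of independent nonnegative variables $Y_k$ falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum\mathbb EY_k^2))$ (Maurer, 2003). Call an entry *low* if $\hat A_{ij}<\frac12\mathbb E\hat A_{ij}$. An entry is then low with probability at most $\exp(-cM_0\min\{\alpha_{ij},q\})$.

Let $\mathcal G$ be the event that $\hat B_i\asymp M_0b_i$ for all $i$ and that no entry with $\alpha_{ij}\ge q$ is low. It is likely, by Lemma A.3 and because $M_0q\gtrsim m$. On $\mathcal G$, a low entry has $|\xi_{ij}|\lesssim M_0\alpha_{ij}$. Splitting according to whether the entry is low, we obtain
$$
\mathbb E\,1_{\mathcal G}\Big[\Big(\frac{M_0\alpha_{ij}}{\hat A_{ij}+1}\Big)^2+\frac{\xi_{ij}^2}{\hat A_{ij}+1}\Big]\lesssim1+(M_0\alpha_{ij})^2e^{-cM_0\alpha_{ij}}\lesssim1 .
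$$
Put $\kappa_{ij}=M_0/(\hat A_{ij}+1)$. By Markov's inequality, it is likely that $\mathcal G$ holds and
$$
\sum_{i,j}(\kappa_{ij}\alpha_{ij})^2\le\omega n^2,\qquad
\mathcal E:=\sum_{i,j}\frac{\kappa_{ij}\xi_{ij}^2}{M_0^2}\le\frac{\omega n^2}{M_0}\lesssim\frac h{\omega^3}. \tag{A.4}
$$

(ii) *The signal.* Let $S=\sum\kappa_{ij}b_i^2(P_{ij}-Q_{ij})^2$. By (A.2),
$$
h\lesssim\sum_{i,j}b_i^2(P_{ij}-Q_{ij})^2/\alpha_{ij},
$$
and each term is at most $\alpha_{ij}$. Fix a large constant $C_1$ and split the entries into three classes.

- Entries with $\hat A_{ij}+1\le C_1M_0\alpha_{ij}$ contribute at most $C_1S$.
- Entries with $\alpha_{ij}\le1/M_0$ contribute $O(n^2/M_0)$.
- For the remaining entries, (A.3) gives $\xi_{ij}\ge\hat A_{ij}/2$. Hence $\xi_{ij}^2/(\hat A_{ij}+1)\ge M_0\alpha_{ij}$, and they contribute at most $\mathcal E$.

By (A.1) and (A.4), we conclude that $S\gtrsim h$ and $\mathcal E\lesssim S/\omega^3$.

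Multiplying (4.1) by $\sqrt{M_0}$ does not change its snr, so take $Z_{ij}=\sqrt{\kappa_{ij}}(A_{ij}-\hat p_{ij}B_i)$. By (A.3),
$$
\Delta_{ij}=\sqrt{\kappa_{ij}}\Big[\big((1-\theta_i)b_i^f+\theta_ib_i^g\big)(P_{ij}-Q_{ij})-(b_i^f-b_i^g)\frac{\xi_{ij}}{\hat B_i}\Big].
$$
Thus $\|\Delta\|\ge\sqrt S/3-C\sqrt{\mathcal E}\ge\sqrt S/4$.

(iii) *The noise.* Under $f$, write
$$
Z_{ij}=\sqrt{\kappa_{ij}}(A_{ij}-P_{ij}B_i)+\sqrt{\kappa_{ij}}(P_{ij}-\hat p_{ij})B_i .
$$
The first vector has covariance at most $\operatorname{diag}(\kappa_{ij}\alpha_{ij})$. By (A.2) and (A.3), the second has mean squared norm $O((S+\mathcal E)/q)$, which bounds the Frobenius norm of its covariance. The same holds under $g$. Therefore $\|\Sigma\|_{\rm F}\lesssim\sqrt\omega\,n+S/q$, and
$$
\operatorname{snr}(Z)\gtrsim\min\Big\{\frac{mh}{\sqrt\omega\,n},\ mq\Big\}\ge\omega . \qquad∎
$$

The next lemma uses only second moments, which is why no logarithms appear in Theorem 3.1.

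**Lemma A.5.** *For a fixed feature $Z$ with $\operatorname{snr}(Z)\ge1$, each labelling of $U$ in Step 2 has expected loss $O(\operatorname{snr}(Z)^{-1/2}+m^{-1/3})$.*

*Proof.* Write $\|A\|_\square=\max x^\top Ay$, the maximum being over $x,y\in[-1,1]^m$. Let $Y^*_{uv}=1(\sigma_u=\sigma_v)$.

Adding a constant to $Z$ does not change $\Gamma$. We may therefore write $Z_u=s_u+\zeta_u$, where $s_u=(\Delta\,1(\sigma_u=\sigma_w))_{w\in W}$. The $\zeta_u$ are independent and centred, with covariance at most $\bar\Sigma=\mathrm{Id}_m\otimes\Sigma$. Note that $\operatorname{tr}\bar\Sigma^2=m\|\Sigma\|_{\rm F}^2$.

For a bounded set of vectors $y$ and independent random signs $\varepsilon_v$, symmetrisation and contraction (Ledoux and Talagrand, 1991) give
$$
\mathbb E\sup_y\sum_v|\langle y,\zeta_v\rangle|\le\sup_y\sum_v\mathbb E|\langle y,\zeta_v\rangle|+4\,\mathbb E\sup_y\Big|\Big\langle y,\sum_v\varepsilon_v\zeta_v\Big\rangle\Big|. \tag{A.5}
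$$
Apply this first to the group $U$, with $y$ ranging over the image of the unit ball under $\bar\Sigma^{1/2}$. It yields
$$
\mathbb E\max_{x\in[-1,1]^m}\Big\|\bar\Sigma^{1/2}\sum_{u\in U}x_u\zeta_u\Big\|\le m\|\Sigma\|_{\rm F}+4\sqrt{m\operatorname{tr}\bar\Sigma^2}=5m\|\Sigma\|_{\rm F}.
$$
Next condition on $(\zeta_u)_{u\in U}$ and apply (A.5) to $V$, with $y$ ranging over the sums $\sum_ux_u\zeta_u$. It yields
$$
\mathbb E\big\|(\langle\zeta_u,\zeta_v\rangle)_{u,v}\big\|_\square\le5m^2\|\Sigma\|_{\rm F}+4m\sqrt{m\operatorname{tr}\bar\Sigma^2}=9m^2\|\Sigma\|_{\rm F}.
$$

The cross terms satisfy $\mathbb E\langle s_u,\zeta_v\rangle^2\le m\|\Delta\|^2\|\Sigma\|_{\rm F}$. With $\lambda=m\|\Delta\|^2/K$, we have $\langle s_u,s_v\rangle=\lambda(Y^*_{uv}+O(m^{-1/3}))$. Centring rows and columns multiplies $\|\cdot\|_\square$ by at most 4, and turns $Y^*_{uv}$ into $Y^*_{uv}-1/K+O(m^{-1/3})$. Hence the matrix $\Xi_{uv}=\Gamma_{uv}/\lambda-(Y^*_{uv}-1/K)$ satisfies
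$$
\mathbb E\|\Xi\|_\square\lesssim m^2\big(\operatorname{snr}(Z)^{-1/2}+m^{-1/3}\big).
$$

The matrix $Y^*$ is feasible. Every feasible $Y$ has entries in $[0,1]$, so
$$
\sum_{u,v}(Y^*_{uv}-1/K)(Y^*_{uv}-Y_{uv})\ge\frac1K\sum_{u,v}|Y^*_{uv}-Y_{uv}|.
$$
Grothendieck's inequality gives $|\sum\Xi_{uv}Y_{uv}|\le2\|\Xi\|_\square$ for feasible $Y$. The computed solution $\hat Y$ therefore has $d:=\sum|\hat Y_{uv}-Y^*_{uv}|\lesssim\|\Xi\|_\square+1$.

Choosing the most accurate row of each community as a centre costs at most $2d$. So the centres assigned by the algorithm are within total distance $3d$ of the corresponding rows of $Y^*$. Distinct rows of $Y^*$ are at distance at least $m/K$, and all but $O(d/m)$ nodes have their centre at distance less than $m/(2K)$ from their true row. If $d/m^2$ is small, every community contains such nodes. Different communities then use different centres for these nodes, and hence exactly one each. The loss is thus $O(d/m^2)$, a bound which is trivial when $d/m^2$ is not small. ∎

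**Proposition A.6.** *It is likely that Step 2 labels $U$ with loss $O(\omega^{-1/4})$.*

*Proof.* By Proposition A.4, Lemma A.5 and Markov's inequality, it is likely that some feature gives two labellings with loss at most $\omega^{-1/4}$. These are even. The two labellings of the selected feature therefore differ by at most $2\omega^{-1/4}$.

For any feature, the two labellings are conditionally independent. Their laws are invariant under permutations of $U$ that preserve $\sigma$. Let $\beta_{kl}$ and $\beta'_{kl}$ be the shares of community $k$ that they label $l$. By Hoeffding's inequality for sampling without replacement, the share receiving the pair of labels $(l,l')$ is $\beta_{kl}\beta'_{kl'}+O(m^{-1/3})$, except with probability $2e^{-cm^{1/3}}$. It is likely that this holds for all $k,l,l'$ and all $n+1$ features.

For the selected feature, after matching its two labellings, we get
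$$
\max_l\beta_{kl}\ge\sum_l\beta_{kl}\beta'_{kl}\ge1-O(\omega^{-1/4})\qquad\text{for every }k.
$$
Each community thus has a dominant label. Because the labelling is even, every label dominates some community. The correspondence is therefore a bijection. ∎

### A.4 Estimation from mislabelled pairs

If a group is labelled with loss $\epsilon$, then a fraction $O(\epsilon)$ of each half of a double batch has the wrong law. A small $\epsilon$ is not enough in itself, because these few paths may dominate the visits to some state. Step 3 prevents this.

**Proposition A.7.** *It is likely that the reference group has loss $\epsilon\lesssim\omega^{-1/4}$, and that every tail event $E$ satisfies*
$$
\epsilon\max\{f(E),g(E)\}\lesssim\omega^{-1/4}\big(\min\{f(E),g(E)\}+q\big). \tag{A.6}
$$

*Proof.* Write $s(E)=\max\{f(E),g(E)\}$. By Lemma A.3 and Proposition A.6, the frequencies $\hat f(E),\hat g(E)$ in Step 3 are within $O(\omega^{-1/4})(s(E)+q)$ of $f(E),g(E)$.

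An event that is not lopsided therefore has $s(E)\le4(\min\{f(E),g(E)\}+q)$. For such events, (A.6) follows from $\epsilon\lesssim\omega^{-1/4}$. This settles the case in which no event is lopsided.

Otherwise put $s^*=s(E^*)$. The same approximation shows that $s^*\ge q/2$, and that $s(E)\le2s^*$ for every lopsided $E$. It also shows that $f(E^*)-g(E^*)$ has the estimated sign and absolute value at least $s^*/2$.

For $v\in V$, compare the count of its correct class with that of another class. The difference has mean of the correct sign and of order $ms^*$, and variance at most $ms^*$. By Chebyshev's inequality, $v$ is misclassified with probability $O(1/(ms^*))$. By Markov's inequality, it is likely that
$$
\epsilon\le\frac{\sqrt\omega}{ms^*}=\frac{q}{\sqrt\omega\,s^*}.
$$
This gives both $\epsilon\le2\omega^{-1/2}$ and (A.6) for the lopsided events. ∎

**Proposition A.8.** *The following are likely in Step 4. States of type $f$ have $f(D_i>t_i)\le2q$, and states of type $g$ have $g(D_i>t_i)\le2q$. For the rows with $t_i\ge1$,*
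$$
H^2(P_i,\hat P_i)\le C\omega^{-1/4}h_i+e_i^f,\qquad H^2(Q_i,\hat Q_i)\le C\omega^{-1/4}h_i+e_i^g,
$$
*where the numbers $e_i^f,e_i^g\ge0$ satisfy $\sum_i(b_i^fe_i^f+b_i^ge_i^g)\le h/\omega$.*

*Proof.* By (A.6) and Lemma A.3, every tail event now satisfies $|\hat f(E)-f(E)|\lesssim\omega^{-1/4}(f(E)+q)$, and likewise for $g$. This proves the first claim. It also shows that $f(D_i\ge t_i)$ and $g(D_i\ge t_i)$ are at least $q/2$.

By symmetry it suffices to treat $\hat P$. Summing (A.6) over the events $\{D_i\ge s\}$, $1\le s\le t_i$, gives
$$
\epsilon b_i^g\lesssim\omega^{-1/4}b_i^f .
$$
Both $\hat B_i$ and its part due to paths of law $g$ are sums of independent terms bounded by $t_i\le2b_i^f/q$. Their variances are $O(M(b_i^f)^2/q)$. By Chebyshev's inequality, each deviates from its mean by $\omega^{-1/4}Mb_i^f$ with probability $O(1/m)$.

By (A.1), we can take a union bound over the rows. It is thus likely that $\hat B_i\ge Mb_i^f/2$ for all $i$, and that the share $\theta_i$ of $\hat B_i$ due to paths of law $g$ is at most $w=C_2\omega^{-1/4}$. Here $C_2$ is a large constant and $w\le1/2$.

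Put $P_i^\circ=(1-w)P_i+wQ_i$. By Lemma A.1,
$$
\hat P_i=P_i+\theta_i(Q_i-P_i)+\xi_i/\hat B_i,\qquad\mathbb E\xi_{ij}^2\le2Mb_i^fP^\circ_{ij}.
$$
Convexity gives $H^2(P_i,P_i^\circ)\le wh_i$. Since $P^\circ_{ij}\ge w(P_{ij}+Q_{ij})$, the triangle inequality yields
$$
H^2(P_i,\hat P_i)\le2wh_i+\sum_j\frac{(\hat P_{ij}-P^\circ_{ij})^2}{P^\circ_{ij}}\le10wh_i+e_i^f,\qquad e_i^f=\sum_j\frac{8\xi_{ij}^2}{(Mb_i^f)^2P^\circ_{ij}}.
$$
Finally, $\mathbb E\sum_ib_i^fe_i^f\le16n(n+1)/M\lesssim h/\omega^4$. Markov's inequality completes the proof. ∎

On long paths, these row errors may accumulate until $F$ is far from $f$. The score stops reading before this matters.

**Proposition A.9.** *Under the conclusions of Proposition A.8,*
$$
\mathbb E_f\,r^{-1}+\mathbb E_g\,r\le2-2h+Ch/a, \tag{A.7}
$$
$$
\mathbb E_\varphi\,r^{-1}+\mathbb E_{\varphi'}\,r\le2+Ca^3h\qquad\text{for all }\varphi,\varphi'\in\{f,g\}. \tag{A.8}
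$$

*Proof.* Recall that $\omega^{-1/4}=a^{-5}$. Let $\tau$ be the stopping rule of Step 5, and write
$$
\mathcal H_\tau=H^2(f_\tau,F_\tau)+H^2(g_\tau,G_\tau).
$$

(i) *The stopped laws are accurate.* Let $\rho$ stop with $\tau$, or earlier if $f(z)/F(z)$ or $g(z)/G(z)$ leaves $[1/4,4]$. At its interior prefixes,
$$
\sqrt{fF}\le2f\le8a\sqrt{fg},\qquad\sqrt{gG}\le2g\le8a\sqrt{fg}.
$$
The rule $\rho$ respects the caps. Lemma A.2(i), applied to $(f,F)$, $(g,G)$ and $(f,g)$, therefore gives
$$
\mathcal H_\rho\lesssim a\cdot a^{-5}h+\sum_i(b_i^fe_i^f+b_i^ge_i^g)\lesssim h/a^4 .
$$

Consider a leaf of $\rho$ that is interior for $\tau$, and put $d_0^2=(\sqrt f-\sqrt F)^2+(\sqrt g-\sqrt G)^2$ at this leaf. One of the two ratios lies outside $[1/4,4]$, so $\min\{\sqrt F,\sqrt G\}\le2d_0$. Since $F/G\in(a^{-2},a^2)$, all four square roots are at most $3ad_0$. Lemma A.2(ii) now gives
$$
\mathcal H_\tau\lesssim a^2\mathcal H_\rho\lesssim h/a^2 .
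$$

(ii) *Bounds at each leaf.* On the leaves of $\tau$, put $x=\sqrt f$, $y=\sqrt g$, $\hat x=\sqrt F$ and $\hat y=\sqrt G$. At leaves caused by a cap, reset $\hat x=0$ if the state has type $f$, and $\hat y=0$ if it has type $g$. Then $d=|x-\hat x|+|y-\hat y|$ satisfies
$$
\sum d^2\lesssim\mathcal H_\tau+nq\lesssim h/a^2 ,
$$
while $\sum(x-y)^2\le2h$. Every leaf falls into one of three cases.

- The leaf is a complete path and $\hat x=r\hat y$. Then $|x-ry|\le\max\{1,r\}\,d$, so
$$
x^2/r+ry^2=2xy+(x-ry)^2/r\le2xy+ad^2 .
$$
- We have $r=a$ and $\hat x\ge a\hat y$. Then $y\le x/a+d$, and hence $x\le2(|x-y|+d)$. Thus
$$
x^2/r+ry^2\le3x^2/a+2ad^2\lesssim(x-y)^2/a+ad^2 .
$$
- We have $r=1/a$ and $\hat y\ge a\hat x$. This is symmetric to the second case.

The sum of $xy$ over complete paths is at most $1-h$. Summing the bounds over all leaves proves (A.7).

(iii) *Wrong laws.* In the first case, $y|r-1|\le|x-y|+ad$. In the other two, $x+y\lesssim|x-y|+d$. In all cases $(x+y)|r-1|\lesssim a(|x-y|+d)$, so
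$$
\sum(x+y)^2(r-1)^2\lesssim a^2h .
$$
Now write
$$
\mathbb E_\varphi r^{-1}+\mathbb E_{\varphi'}r-2=\mathbb E_\varphi\frac{(r-1)^2}{r}+(\mathbb E_{\varphi'}-\mathbb E_\varphi)(r-1).
$$
The first term is $O(a^3h)$. The second is at most $\sum|x-y|(x+y)|r-1|\lesssim ah$, by the Cauchy–Schwarz inequality. ∎

### A.5 Proofs of main results

*Proof of Theorem 3.1.* Put $R=Nh/n$. By the choice of $C$, we may assume that $R$ is large.

(i) *One vote.* Consider a large admissible $\omega$, and assume (A.7)–(A.8). Suppose that $v$ is classified against $K$ classes of size $k$, which contain $O(a^{-5}k)$ mislabelled nodes. Match the members of its correct class with those of a competing class. By Markov's inequality, the competitor wins or ties with probability at most
$$
\prod\mathbb E_\varphi r^{-1}\,\mathbb E_{\varphi'}r\le\exp\sum\big(\mathbb E_\varphi r^{-1}+\mathbb E_{\varphi'}r-2\big).
$$
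Here the product and sum run over the $k$ matched pairs, and $\varphi,\varphi'$ are the laws of their paths to $v$. All but $O(a^{-5}k)$ pairs have $(\varphi,\varphi')=(f,g)$. The error probability of the vote is therefore at most
$$
K\exp\big(-2kh(1-C/a)\big). \tag{A.9}
$$

(ii) *One value of $\omega$.* In the first vote of Step 6, $k\ge m/(2K)$, so (A.9) is at most $Ke^{-c\omega^2}$. It is likely that at most a fraction $1/\omega$ of $O$ is mislabelled.

The second vote uses only pairs inside $O$, which have not been read before. It has $k\ge(1-C\omega^{-1/2})N/K$. By Markov's inequality, it is likely that its loss is at most $\omega$ times (A.9). The factor $K\omega$ can be absorbed into the exponent, because $Nh\ge\omega^3$.

The same holds for the second run. When both runs succeed, their labels are matched correctly. It is thus likely that the merged labelling has
$$
\ell\le\exp\big(-(1-C/a)\,2Nh/K\big). \tag{A.10}
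$$
If $h\le1/a$, then $2h\ge(1-1/a)I$. If $h>1/a$, then $Nh\ge N^{59/60}$, so the bound is below $1/N$ and $\ell=0$. In both cases we may replace $2h$ by $I$ in (A.10), after enlarging $C$.

(iii) *Selection of $\omega$.* Consider any large $\omega$ for which $\hat h$ is computed, and condition on all earlier data. The halves of the double batch have average laws $f',g'$, which are mixtures of $f$ and $g$. The inequality $f'/r+g'r\ge2\sqrt{f'g'}$ and joint convexity give
$$
\mathbb E\hat h\le H^2(f',g')\le h .
$$
Also $\operatorname{Var}\hat h\lesssim a^2/m^2$. Hence $m|\hat h-\mathbb E\hat h|\le\omega$, except with probability $O(1/\omega)$. In particular, an inadmissible $\omega$ is accepted with probability $O(1/\omega)$.

Let $\omega_1$ be the largest power of two with $mh\ge8\omega^2n$, so that $\omega_1\asymp R^{1/3}$. For this value, Propositions A.7–A.9 show that $\mathbb E\hat h\ge h/2$ is likely. Hence $\omega_1$ is likely to be accepted.

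Now sum the failure probabilities over all powers of two $\omega\ge\omega_1$. Except with probability $O(\omega_1^{-1/4})$, the selected value is at least $\omega_1$, is admissible, and satisfies (A.10). It has $1/a\lesssim R^{-1/60}$, which proves the theorem. ∎

*Proof of Proposition 3.4.* Put $J=NI/K$ and $k=Ne^{-(1+\epsilon)J}\ge1$. Note that $h\sim I/2\to0$. Call a node of community 1 *ambiguous* if changing its label to 2 multiplies the likelihood by at least $e^{-\epsilon J/4}$.

(i) *There are many ambiguous nodes.* Condition on a $\sigma$ with community sizes $(1+o(1))N/K$. Fix a set $S$ of $\lceil N/J^2\rceil$ nodes in community 1. For $u\in S$, write the logarithm of the likelihood factor as $\Lambda_{\rm in}+\Lambda_{\rm out}$, where the first term comes from pairs inside $S$. Since $|S|h\to0$, the two relevant product laws have vanishing Hellinger distance, and $\Lambda_{\rm in}\to0$ in probability.

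The term $\Lambda_{\rm out}$ involves $n_1$ paths of law $f$ and $n_2$ paths of law $g$, where $n_1,n_2\sim N/K$. Let $\gamma=\sqrt{fg}/(1-h)$. We have the pointwise inequalities
$$
\sqrt{fg}\,\log^2(f/g)\le4(\sqrt f-\sqrt g)^2,\qquad\big|\sqrt{fg}\,\log(f/g)-(f-g)\big|\le(\sqrt f-\sqrt g)^2,
$$
in which the terms containing $\sqrt{fg}$ are zero when $fg=0$. They show that $\log(f/g)$ has mean and second moment $O(h)$ under $\gamma$.

If all $n_1+n_2$ paths are drawn from $\gamma$, then $\Lambda_{\rm out}$ has mean $o(J)$ and variance $O(J)$. On the support of this law, the true law has density $(1-h)^{n_1+n_2}e^{-\Lambda_{\rm out}/2}$ with respect to it. Therefore
$$
\mathbb P(|\Lambda_{\rm out}|\le\epsilon J/8)\ge e^{-(1+\epsilon/16+o(1))J}.
$$
These events are independent over $u\in S$, and independent of the pairs inside $S$. With probability tending to one, there are thus at least $A=Ne^{-(1+\epsilon/4)J}$ ambiguous nodes.

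(ii) *The posterior is spread out.* Fix the data and a labelling $\hat\sigma$. Consider any $\sigma$ that has at least $A$ ambiguous nodes and differs from $\hat\sigma$ at no more than $k$ nodes. At least $A-k$ of its ambiguous nodes agree with $\hat\sigma$. Changing one of them to label 2 gives a labelling whose posterior probability is at least $e^{-\epsilon J/4}$ times that of $\sigma$.

Each labelling arises in this way at most $k+1$ times. The total posterior probability of such $\sigma$ is hence at most $e^{\epsilon J/4}(k+1)/(A-k)\to0$. Summing over the $K!$ permutations of the labels of $\hat\sigma$ completes the proof. ∎

*Proof of Theorem 3.5.* Let $k=\lfloor\sqrt{v/2}\rfloor$ and $N=k^2$. Regard $N$ of the variables as node labels $\sigma_u\in\{\pm1\}$, and index another $k^2$ variables as $s_{ij}$, $1\le i,j\le k$. Keep only the clauses with two node variables and one indexed variable. These form a constant fraction of all clauses.

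First use a Poisson number of clauses, with mean one third of the supply. The node pairs then receive clauses independently. Each pair receives at least one with probability $p\asymp N^{-1/2-\epsilon/4}$. If its first clause has third variable $s_{ij}$ and sign $b$, give the pair the path
$$
\big(i,\ (j,b),\ *,\dots,*\big).
$$
If it has no clause, give it the path $(*,\dots,*)$.

In the planted case, conditionally on $s$, this is a Markov block model with $n=3k+1$ states. Both initial distributions give mass $p/k$ to each $i$ and mass $1-p$ to $*$. The only rows in which the chains differ are
$$
P_{i,(j,b)}=\frac{2+bs_{ij}}{4k},\qquad Q_{i,(j,b)}=\frac{2-bs_{ij}}{4k}.
$$
Thus $h=p(1-\sqrt3/2)$ and $Nh\asymp n^{1-\epsilon/2}$. With probability at least $2/3-o(1)$, the assumed algorithm returns signs $\hat\sigma$ with $|\sum_u\sigma_u\hat\sigma_u|\ge N/2$.

With probability tending to one, every $s_{ij}$ occurs in two unused clauses of the kept form. For such a clause, with nodes $u,u'$ and sign $b$, compute $b\hat\sigma_u\hat\sigma_{u'}$. Multiply the two values belonging to $s_{ij}$, and average over the $N$ indices.

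If the algorithm has succeeded, each product has conditional mean at least $1/64-o(1)$. If the clause signs are purely random, each product has mean zero. The products are conditionally independent, so comparing their average with $1/128$ gives the required test. ∎
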